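# Buffered Gumbel-max Mechanisms: Multi-step Counterfactual Variance at the Squared Hellinger Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Lorberbom et al. (2021) proposed choosing a causal mechanism for categorical outcomes so as to minimize the variance of counterfactual treatment effects, and left multi-step processes open. Consider two sequences of $H$ distributions on $K$ outcomes, revealed one step at a time, and a reward in $[0,1]$ for each outcome. If the mechanism draws independent noise at every step, as Gumbel-max does, the worst-case variance of the total effect is of first order in the total variation distances between the distributions.

We construct an exact mechanism, with a hidden state and no knowledge of future treatments, whose variance is at most five times the sum of the *squared* Hellinger distances, plus $(K\log H)^{O(1)}$. The bound holds for all sequences and rewards at once, and the Hellinger term is optimal up to a constant. For adaptive policies it holds for the martingale part of the effect. We also prove a second-order bound for Markov decision processes, when the target policy is close to a stationary ergodic behavior policy whose return has positive asymptotic variance.

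## 1 Introduction

Suppose a patient is treated daily, and we ask how their total number of good days would have changed under a slightly different regimen. Experiments determine the mean of this change. They do not determine its variance, which depends on the causal mechanism that turns noise into outcomes. Oberst and Sontag (2019) use the Gumbel-max trick as the mechanism. Lorberbom et al. (2021) instead treat the variance as an objective and learn mechanisms that reduce it. Their mechanisms couple a single step, and they name multi-step Markov decision processes (MDPs) as the next case to address.

Over many steps, categorical outcomes appear to be much worse than Gaussian ones. If we change the parameters of a reparameterized Gaussian by $\varepsilon$, every sample moves by about $\varepsilon$, and the effect over $H$ steps has variance $O(\varepsilon^2H)$. A categorical sample must instead jump with probability about $\varepsilon$, which suggests variance $\varepsilon H$. We show that this is unavoidable for mechanisms that use independent noise at each step, however they are trained.

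Our main result is that a mechanism with memory attains the Gaussian rate, up to an additive term polylogarithmic in the horizon. For any two sequences of outcome distributions $p_t,q_t$ and any reward $h:\{1,\dots,K\}\to[0,1]$, the total rewards $G,G'$ satisfy

$$\operatorname{Var}(G-G')\le 5\sum_{t=1}^H\big|\sqrt{p_t}-\sqrt{q_t}\big|_2^2+(K\log H)^{O(1)}.$$

No lower bound on the probabilities is needed. The mechanism sees neither the reward, nor the other run, nor future treatments. If it is tuned to the reward, the dependence on $K$ disappears. For example, for coins of bias $1/2$ and $1/2+H^{-1/2}$, the variance falls from order $\sqrt H$ to a power of $\log H$.

The mechanism keeps a hidden real vector, which we call the *buffer*. Each discrete outcome is subtracted from the buffer. Later we add back a continuous random variable that has almost the same cumulants as the subtracted outcomes but depends smoothly on the treatments. The buffer stays small, so the outcome counts follow the smooth repayments. Its distribution is chosen so that the outcomes have exactly the prescribed law.

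We also treat adaptive policies, for which the bound controls the martingale part of the effect. For MDPs we obtain variance $O(\varepsilon^2H+\log^3H)$ between a stationary ergodic behavior policy with positive asymptotic variance and any Markov target policy within a small distance $\varepsilon$ of it. No such bound is possible for arbitrary pairs of time-varying policies.

## 2 Background

**Gumbel-max SCMs.** Let $p$ be a distribution on $[K]=\{1,\dots,K\}$, and let $\gamma_k$ be independent standard Gumbel variables. Then $\arg\max_k[\log p_k+\gamma_k]$ has law $p$. A Gumbel-max structural causal model (SCM) uses this map with a new vector $\gamma$ at each step. When $p$ and $q$ share $\gamma$, both produce outcome $k$ with probability

$$1\Big/\sum_{j}\max(p_j/p_k,\ q_j/q_k)\tag{1}$$

(Lorberbom et al., 2021, Proposition 1).

**Distances.** We write $\mathrm{TV}(p,q)=\frac12|p-q|_1$ and $\mathrm{Hel}(p,q)=|\sqrt p-\sqrt q|_2$. They satisfy $\mathrm{TV}^2\le\mathrm{Hel}^2\le2\,\mathrm{TV}$. Changing each logit by at most $\varepsilon$ gives $\mathrm{Hel}^2=O(\varepsilon^2)$.

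**Power series.** For a real power series $A(\theta)=\sum_\alpha A_\alpha\theta^\alpha$ in several variables, put
$$\|A\|_r=\sum_\alpha|A_\alpha|r^{|\alpha|}.$$
This norm is submultiplicative. If each variable is replaced by a linear form of $r$-norm at most $r'$, the result has $r$-norm at most $\|A\|_{r'}$. The moment generating function of a random vector $Y$ is $m_Y(\theta)=\mathbb E e^{\theta\cdot Y}$, and $\|m_Y\|_r\le\mathbb Ee^{r|Y|_1}$.

Throughout, $K\ge2$ and $H\ge3$. The letters $C,c$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

## 3 Problem Statement: Implicit Couplings over Many Steps

A *sequential mechanism* consists of exogenous noise $u$ and maps
$$X_t=f_t(u,p_1,\dots,p_t)\in[K],\qquad t\le H.$$
A *policy* chooses the distribution $p_t$ from the earlier outcomes and from its own randomness $\omega$, which is independent of $u$. The mechanism is *valid* if every policy satisfies
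$$\mathbb P(X_t=k\mid\omega,X_1,\dots,X_{t-1})=p_{t,k}.$$

A *plan* is a policy whose distributions are deterministic. A *Markov policy* has $p_t=P_t(X_{t-1},\cdot)$ for transition matrices $P_t$ and a fixed initial state $X_0$. In an MDP, the outcome may encode the sampled action and reward together with the next state.

Running two policies with the same $u$ couples them. We write $q_t$ for the distributions of the second run and put primes on its other variables. For a reward $h\in[0,1]^K$, let
$$G_t=\sum_{s\le t}h_{X_s},\qquad M_t=G_t-\sum_{s\le t}\langle p_s,h\rangle .$$
We want to make $\mathbb E(M_t-M'_t)^2$ small. For two plans, this quantity equals the treatment effect variance $\operatorname{Var}(G_t-G_t')$.

**Interpretation in terms of causal inference.** Since $f_t$ does not see later inputs, an intervention cannot change the past. Validity means that no experiment on the outcomes, even an adaptive one, can distinguish two valid mechanisms. A mechanism may carry a hidden state between steps, which policies do not observe.

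**Stepwise mechanisms.** A mechanism is *stepwise* if $u=(u_1,\dots,u_H)$ has independent components and $X_t$ is a function of $u_t$, the inputs so far and the earlier outcomes. This includes Gumbel-max, inverse-CDF sampling and any learned one-step mechanism applied with new noise at each step.

## 4 Properties of Sequential Mechanisms

We first establish what cannot be achieved. The three propositions below are proved in Appendix A.

### 4.1 Stepwise mechanisms have first-order variance

**Proposition 1.** *For every valid stepwise mechanism and every two plans, some reward $h\in\{0,1\}^K$ has*
$$\operatorname{Var}(G_H-G'_H)\ge\frac12\sum_t\mathrm{TV}(p_t,q_t)\big(1-\mathrm{TV}(p_t,q_t)\big).$$

The reason is that each step forces a jump with probability at least $\mathrm{TV}$, and independent noise prevents different jumps from cancelling.

### 4.2 Limits that apply to all mechanisms

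**Proposition 2.** *The following hold for every coupling of the two runs.*

*(a) If $p_t=p$ and $q_t=q$ for all $t$, and all entries of $p,q$ are at most $1/4$, then some reward has $\operatorname{Var}(G_H-G_H')\ge H\,\mathrm{Hel}^2(p,q)/16$.*

*(b) Let $K$ be even and $H\ge K^2$. Let $p_t$ be uniform, and let $q_t$ have entries $1/K\pm1/(2H)$ with fixed, balanced signs. Then $\sum_t\mathrm{Hel}^2(p_t,q_t)\le1/4$, but some reward has $\operatorname{Var}(G_H-G_H')\ge K/16$.*

So the Hellinger sum is the right target, and a mechanism that serves all rewards needs an additive term that grows with $K$. In an MDP there is a further obstruction: a later decision can reverse the value of an outcome that has already been drawn.

**Proposition 3.** *Let $K=4$, $h=(0,0,0,1)$ and $0<\varepsilon\le1/2$. For every valid mechanism there are two Markov policies with $\mathrm{TV}(P_t(k,\cdot),P'_t(k,\cdot))\le\varepsilon$ for all $t,k$, and*
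$$\operatorname{Var}(G_H-G_H')\ge\lfloor H/2\rfloor\,\varepsilon(1-\varepsilon).$$

## 5 Methods for Second-order Couplings

**Theorem 1.** *For every $K,H$ and $\eta\in(0,1]$ there is a valid sequential mechanism with the following properties.*

*(a) For any two policies, every $h\in[0,1]^K$ and every $t\le H$,*
$$\mathbb E(M_t-M'_t)^2\le5\sum_{s\le t}\mathbb E\,\mathrm{Hel}^2(p_s,q_s)+\eta^{-2}(K\log H)^C.$$

*(b) Each outcome is drawn by Gumbel-max from perturbed logits. With probability at least $1-\eta$, it equals the unperturbed Gumbel-max outcome for the same $p_t$ and the same Gumbel noise.*

*If the mechanism may depend on $h$, then (a) for that reward and (b) hold with additive term $C\eta^{-2}(\log H)^C$, for every $K$.*

For MDPs, let $P$ be the transition matrix of a stationary behavior policy, and assume that it is irreducible and aperiodic. Let $\mu$ be its stationary mean reward, and let the relative value function $\Phi$ solve $P(h+\Phi)=\mu+\Phi$. For a target policy, define its deviation and advantage at step $t$ by
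$$\varepsilon_t=\mathrm{TV}\big(p_t,P(X_{t-1},\cdot)\big),\qquad \alpha_t=\big\langle p_t-P(X_{t-1},\cdot),\,h+\Phi\big\rangle .$$

**Theorem 2.** *Let $G'$ be the behavior return, and suppose that $\lim_t\operatorname{Var}(G'_t)/t>0$. There are $\varepsilon_0,C>0$, depending only on $P$ and $h$, such that for each $H$ some valid mechanism, tuned to $P$ and $h$, has the following properties.*

*(a) Every target policy with $\varepsilon_t\le\varepsilon_0$ for all $t$ satisfies*
$$\mathbb E\Big(G_H-G'_H-\sum_t\alpha_t\Big)^2\le C\sum_t\mathbb E\varepsilon_t^2+C\log^3H.$$

*(b) Every Markov target policy with $\bar\varepsilon_t:=\max_k\mathrm{TV}(P_t(k,\cdot),P(k,\cdot))\le\varepsilon_0$ for all $t$ satisfies*
$$\operatorname{Var}(G_H-G'_H)\le C\sum_t\bar\varepsilon_t^{\,2}+C\log^3H.$$

Both theorems use the same buffered step and the same smooth sampler. They differ in how repayments are scheduled. We call a choice of schedule a *gadget*, borrowing the word from Lorberbom et al.

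### 5.1 The buffered Gumbel-max step

We need a buffer density from which discrete distributions can be deconvolved without losing positivity.

**Lemma 1.** *For $N\ge1$ and $r>0$ there is a positive probability density $\nu$ on $\mathbb R^N$ such that each coordinate has second moment at most $C/r^2$, and $|\partial^\alpha\nu|\le r^{|\alpha|}\nu$ for all $\alpha$. For $\|A\|_r<\infty$, define $\nu[A]=\sum_\alpha A_\alpha(-\partial)^\alpha\nu$. Then*
$$|\nu[A]|\le\|A\|_r\,\nu,\qquad\int\nu[A]=A(0),\qquad\mathbb E\,\nu[A](y-Y)=\nu[A\,m_Y](y),$$
*where the last identity holds whenever $\mathbb Ee^{r|Y|_1}<\infty$.*

Appendix B constructs $\nu$ from a band-limited kernel. If $A(0)=1$ and $\|A-1\|_r\le1/2$, the lemma shows that $\nu[A]$ is a probability density between $\nu/2$ and $3\nu/2$.

A gadget fixes $N$, a radius $r\le1$, an initial outcome $X_0$, and series $g_1,\dots,g_K$ with $g_k(0)=1$. At step $t$ it specifies the following, as functions of $p_1,\dots,p_t$ and the earlier outcomes.

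- *Increments* $x_t(k)\in\mathbb R^N$. They determine the *charge* $c_t$ through
$$\sum_kp_{t,k}\,e^{\theta\cdot x_t(k)}g_k(\theta)=g_{X_{t-1}}(\theta)\,e^{c_t(\theta)}.\tag{2}$$
When all $g_k=1$, the charge is the cumulant generating function of the increment.
- A *repayment* $Y_t\in\mathbb R^N$, which also depends on a new standard Gaussian vector $Z_t$ and has all exponential moments.
- A series $b_t$ with no terms of degree below two. It is the intended cumulant generating function of $Y_t$.

The *debt* is $d_t=\sum_{s\le t}(c_s-b_s)$, with $d_0=0$. We require these series to have finite $r$-norm and to satisfy
$$\|g_ke^{-d_t}-1\|_r\le\tfrac12\quad\text{for all }k,\qquad\qquad\|m_{Y_t}-e^{b_t}\|_r\le H^{-3},\tag{3}$$
where $m_{Y_t}$ averages over $Z_t$ alone.

Put $\nu_{t,k}=\nu[g_ke^{-d_t}]$, and draw the initial buffer $B_0$ from $\nu_{0,X_0}$. Step $t$ uses the two densities
$$f=\nu[g_{X_{t-1}}e^{-d_{t-1}}m_{Y_t}],\qquad f^*=\sum_kp_{t,k}\,\nu_{t,k}(\cdot-x_t(k)),$$
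and proceeds as follows.

1. Set $S=B_{t-1}+Y_t$.
2. Keep $S$ with probability $\min(1,f^*(S)/f(S))$. Otherwise redraw it from the density proportional to $(f^*-f)_+$.
3. With new Gumbel variables $\gamma_{t,k}$, set
$$X_t=\arg\max_k\big[\log p_{t,k}+\log\nu_{t,k}(S-x_t(k))+\gamma_{t,k}\big],\qquad B_t=S-x_t(X_t).$$

The noise $u$ consists of $B_0$, the Gaussians, the Gumbels and the uniform variables that implement step 2.

**Proposition 4.** *Under (3), this mechanism is valid. Let $\varphi$ be a linear functional with coefficients in $[-1,1]$ and $|\varphi(x_t(k))|\le a$ always. For two runs, let $V_s$ be the variance of $\varphi(Y_s-Y'_s)$ over $Z_s$ alone. Then*
$$\Big\|\sum_{s\le t}\varphi\big(x_s(X_s)-x'_s(X'_s)\big)\Big\|_{L^2}\le\Big(\sum_{s\le t}\mathbb EV_s\Big)^{1/2}+C\Big(\frac Nr+a\Big).$$

The proof, in Appendix B, shows that step 2 rarely redraws. When it never does, the increments add up to $\sum_{s\le t}Y_s+B_0-B_t$.

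**Sampling from counterfactual distributions.** Given an observed run, the posterior noise can be drawn backwards in time. Start with $B_H\sim\nu_{H,X_H}$. From $B_t$ recover $S=B_t+x_t(X_t)$, and draw the Gumbels by top-down sampling (Maddison et al., 2014). Then draw $B_{t-1}$, $Z_t$ and the variables of step 2 from their conditional law given $S$ and the earlier history. This is exact because later steps depend on these variables only through $S$ and the observed history.

### 5.2 Smooth repayments

A repayment needs prescribed cumulants, and it must move little when they change.

**Lemma 2.** *Let $n,m\ge1$ be integers, let $R=4\sqrt m$, and let $Z$ be standard Gaussian in $\mathbb R^n$. To each series $A(\zeta)$ in $n$ variables with $A(0)=0$ and $\|A\|_R\le1/(8n)$, one can assign a map $T_A:\mathbb R^n\to\mathbb R^n$ such that $T_0$ is the identity and*
$$\big\|m_{T_A(Z)}-e^{|\zeta|^2/2+A}\big\|_{1/n}\le Cn\,e^{-m/8},\qquad\sup_z|T_A(z)-T_{A'}(z)|_\infty\le C\|A-A'\|_R.$$

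We take $T_A$ to be the triangular transport to a truncated Hermite expansion. See Appendix C.

### 5.3 A block gadget for MDPs

We begin with the simpler gadget, which proves Theorem 2 and has $N=1$. The two runs will visit different states, so the charge should be nearly independent of the state. The series $g_k$ serve this purpose.

For $\theta$ near zero, let $e^{\Lambda(\theta)}$ be the leading eigenvalue of the matrix $(P(j,k)e^{\theta h_k})_{j,k}$, and let $(g_k(\theta))_k$ be an analytic right eigenvector with $g_k(0)=1$. Set $x_t(k)=h_k-\mu-\alpha_t$. Under the behavior policy, (2) then gives $c_t=\Lambda(\theta)-\mu\theta$ in every state.

Divide time into blocks of length $L$, of order $\log^3H$. At the end of a complete block $I$, repay its entire charge:
$$b_t=\sum_{s\in I}c_s=\tfrac12v_I\theta^2+A_I(\sqrt{v_I}\,\theta),\qquad Y_t=\sqrt{v_I}\,T_{A_I}(Z_t).\tag{4}$$
The first identity defines $v_I$ and a series $A_I$ with no terms of degree below three. At other times $Y_t=b_t=0$. If an input has $\varepsilon_t>\varepsilon_0$, the mechanism uses plain Gumbel-max from that step on. Appendix D verifies (3) and bounds the variance.

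### 5.4 A dyadic gadget for arbitrary distributions

Fixed blocks do not suffice for Theorem 1. Lemma 2 needs a large Gaussian variance to carry the higher cumulants, and a rare outcome may take very long to accumulate that variance. Ending a block when enough has accumulated would make the schedule discontinuous in the treatments. We instead spread repayments continuously over all dyadic time intervals.

Take $g_k=1$. In the untuned case, let $N=K$, $x_t(k)=\mathbf 1_k-p_t$ and $\varphi=\langle h,\cdot\rangle$, where $\mathbf 1_k$ is a unit vector. In the tuned case, let $N=1$ and $x_t(k)=h_k-\langle p_t,h\rangle$, and let $\varphi$ be the identity. In both cases $M_t=\sum_{s\le t}\varphi(x_s(X_s))$.

**Lemma 3.** *Put $\Gamma=2K^2$ in the untuned case and $\Gamma=4$ in the tuned case. The charge of a distribution $p$ has an expansion*
$$\frac12\sum_{e\in E}w_e(p)\,\theta_e^2+\sum_{l\ge3}\sum_{x\in\mathcal X_l}w_x(p)\,Q_x\big((\theta_e)_{e\in E}\big),\qquad\theta_e=\theta\cdot a_e,$$
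*in which only the weights depend on $p$, and the following hold.*

1. *$|E|\le\Gamma$, $|a_e|_1\le2$ and $|\varphi(a_e)|\le1$.*
2. *For $x\in\mathcal X_l$, the polynomial $Q_x$ is homogeneous of degree $l$, and $\sum_{x\in\mathcal X_l}\|Q_x\|_1\le\Gamma^l$.*
3. *All weights lie in $[0,1]$, and $w_x\le w_e$ whenever the variable $\theta_e$ occurs in $Q_x$.*
4. *In Hellinger distance, $\sqrt{w_e}$ is $2$-Lipschitz, and $\sqrt{w_x}$ is $2l$-Lipschitz for $x\in\mathcal X_l$.*

Property 3 says that a higher cumulant cannot accumulate faster than the variances needed to repay it.

**Parameters.** With a small constant $c$ and a large constant $C$, let
$$J=\lceil\log_2H\rceil,\qquad m=\lceil C\log(\Gamma H)\rceil,\qquad R=4\sqrt m,\qquad\beta=\frac{c}{\Gamma^2J^2},$$
$$L=(16\Gamma^4JR^3)^2(J/\beta)^3,\qquad\sigma^2=\frac{\beta L}J,\qquad r=\frac{c\,\eta}{\Gamma\sqrt{JL}}.$$

**Schedule.** A dyadic interval of level $j$ is a set $I=\{i2^j+1,\dots,(i+1)2^j\}\subseteq[H]$. For each weight define the capped total $F(I)=\min\big(L,\sum_{t\in I}w(p_t)\big)$. The debt left unpaid after $I$ is
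$$d_I=\frac\beta2\Big(1-\frac jJ\Big)\sum_eF_e(I)\,\theta_e^2+\sum_xF_x(I)\,Q_x.$$
If $j\ge1$ and $I$ has halves $I_1,I_2$, the amount due at the end of $I$ is
$$b_I=d_{I_1}+d_{I_2}-d_I=:\frac12\sum_ev_e\theta_e^2+\sum_xu_xQ_x.$$
The coefficients $v_e,u_x$ are nonnegative. With $s_e=\max(\sqrt{v_e},\sigma)$ and a new standard Gaussian $Z_I\in\mathbb R^E$, set
$$A_I(\zeta)=\sum_xu_xQ_x\big((\zeta_e/s_e)_e\big),\qquad Y_I=\sum_e\sqrt{v_e}\;T_{A_I}(Z_I)_e\;a_e.$$
The remaining fraction $1-\beta$ of the variance is repaid immediately. The full repayment is
$$Y_t=\sqrt{1-\beta}\sum_k\sqrt{p_{t,k}}\;x_t(k)\,Z_{t,k}+\sum_IY_I,\qquad b_t=\frac{1-\beta}2\sum_ew_e(p_t)\theta_e^2+\sum_Ib_I.\tag{5}$$
Here $I$ ranges over the intervals of level at least one that end at $t$, and the vector $Z_t$ collects the independent Gaussians $Z_{t,k}$ and $Z_I$. Lemma 3 and Theorem 1 are proved in Appendix E.

## 6 Related Work

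The closest work is Lorberbom et al. (2021), from which we take the variance objective and the view of mechanisms as implicit couplings. Step 3 of our mechanism resembles their Gadget 2, which also applies Gumbel-max conditionally on a latent variable. Our latent variable persists across steps.

Correlated sampling controls the probability of disagreement in one draw (Bavarian et al., 2020; Daliri et al., 2024). Wen (2026) bounds the variance of policy contrasts through the expected number of mismatched rounds, which is a first-order quantity. The distinction between first-order variance for discontinuous simulations and second-order variance for smooth ones is classical for common random numbers (Glasserman and Yao, 1992).

Suppose the reward is fixed and each plan is known in full before sampling starts. Then the strong approximations of Komlós, Major and Tusnády (1975) and Sakhanenko (1984) couple each centered return to a Gaussian sum with logarithmic error, and sharing the Gaussians gives a second-order bound. Those couplings let early outcomes depend on later treatments, so they are not sequential mechanisms. We do not approximate the return by a Gaussian. The repayments retain the higher cumulants of the outcomes.

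Several ingredients have earlier sources. Band-limited kernels go back to Esseen's smoothing method. Absorbing one summand at a time into a wide independent variable is the idea of Lindeberg's method, used for couplings by Zhai (2018). Lemma 2 combines an Edgeworth-type expansion with the Knothe–Rosenblatt map (Rosenblatt, 1952). The eigenvector in Section 5.3 comes from the spectral method of Nagaev (1957). The dyadic bookkeeping resembles the binary tree used for private counting (Dwork et al., 2010).

## 7 Discussion

Over long horizons, the order of the counterfactual variance depends on whether the mechanism has memory. No stepwise mechanism improves on first order for all rewards. A buffer reaches the squared Hellinger rate while changing each Gumbel-max decision with probability at most $\eta$. The modeling cost is a latent state that links the steps, although no experiment on the outcomes can detect it.

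Our results are asymptotic. The exponent obtained in Theorem 1 is in the tens, and we have neither analyzed running time nor run experiments. We do not know whether the additive term must grow with $H$, or whether it can be made linear in $K$. For MDPs, it remains to determine which behavior policies between the stationary case of Theorem 2 and the example of Proposition 3 admit second-order variance.

## Appendix A. Proofs of the lower bounds

We use two facts. First, an integer-valued variable $W$ with mean $\delta$ has variance at least $|\delta|-\delta^2$, because $\mathbb EW^2\ge\mathbb E|W|\ge|\delta|$. Second, let $W_k$ be the difference between the two runs' counts of outcome $k$. Since $\sum_kW_k=0$, averaging over uniform $h\in\{0,1\}^K$ gives
$$\max_h\operatorname{Var}(G_H-G_H')\ge\frac14\sum_k\operatorname{Var}W_k.\tag{6}$$

**Proof of Proposition 1.** Given $u_1,\dots,u_{t-1}$, the variable $1[X_t=k]-1[X'_t=k]$ has the deterministic mean $\delta_{t,k}=p_{t,k}-q_{t,k}$. These variables are therefore uncorrelated across $t$. Each has variance at least $|\delta_{t,k}|(1-\mathrm{TV}(p_t,q_t))$. Sum over $t$ and $k$, and apply (6). ∎

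**Proof of Proposition 2.** For (a), the reverse triangle inequality for standard deviations gives
$$\operatorname{Var}W_k\ge H\big(\sqrt{p_k(1-p_k)}-\sqrt{q_k(1-q_k)}\big)^2.$$
The derivative of $y\sqrt{1-y^2}$ is at least $1/2$ on $[0,1/2]$. So the right side is at least $H(\sqrt{p_k}-\sqrt{q_k})^2/4$, and (6) applies.

For (b), each $W_k$ has mean $\pm1/2$ and hence variance at least $1/4$. Also
$$H\,\mathrm{Hel}^2(p,q)\le H\sum_k\frac{(p_k-q_k)^2}{p_k}=\frac{K^2}{4H}\le\frac14.\qquad∎$$

**Proof of Proposition 3.** At odd steps, move to state 2 with probability $1/2$ under the first policy and $1/2+\varepsilon$ under the second. Otherwise move to state 1. At step $2i$, both policies use a fixed sign $w_i$. If $w_i=1$, state 2 moves to 4 and the other states move to 3. If $w_i=-1$, the two destinations are exchanged. Then
$$G_H'-G_H-\mathbb E(G_H'-G_H)=\sum_{i\le H/2}w_i\xi_i,\qquad\xi_i=1[X'_{2i-1}=2]-1[X_{2i-1}=2]-\varepsilon.$$
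For each choice of signs, $\mathbb E\xi_i^2\ge\varepsilon(1-\varepsilon)$. The variable $\xi_i$ depends only on $u$ and $w_1,\dots,w_{i-1}$. Averaging the square over uniform signs therefore removes all cross terms, and some choice of signs attains the claimed bound. ∎

## Appendix B. Correctness of the buffered step

**Proof of Lemma 1.** Let $\kappa(z)=(\sin z/z)^4$, and let $\nu_1$ be the density on $\mathbb R$ proportional to $\kappa(y)+\kappa(y+1)$. It extends to an entire function, and
$$\nu_1(y)\ge c(1+|y|)^{-4}\quad(y\in\mathbb R),\qquad|\nu_1(z)|\le Ce^{4|\operatorname{Im}z|}(1+|z|)^{-4}\quad(z\in\mathbb C).$$
In particular it has a finite second moment. For $l\ge1$, Cauchy's estimate on the circle of radius $l$ around $y$ gives
$$|\nu_1^{(l)}(y)|\le C\,l!\,l^{-l}e^{4l}(1+l)^4(1+|y|)^{-4}\le C_0^l\,\nu_1(y).$$
Dilate $\nu_1$ by the factor $C_0/r$, and let $\nu$ be the product of $N$ copies. The moment and derivative bounds follow, and so does $|\nu[A]|\le\|A\|_r\nu$.

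Every derivative of positive order integrates to zero, so $\int\nu[A]=A(0)$. Finally, expand $\nu[A](y-Y)$ in its Taylor series in $Y$. The terms are absolutely summable, with sum at most $\|A\|_re^{r|Y|_1}\nu(y)$. Taking expectations term by term gives the last identity. ∎

**Proof of Proposition 4.** Let $\mathcal F_t=\sigma(\omega,X_1,\dots,X_t)$. We show by induction that, given $\mathcal F_t$, the buffer $B_t$ has density $\nu_{t,X_t}$. This holds for $t=0$.

Condition on $\mathcal F_{t-1}$. Then $Y_t$ is independent of $B_{t-1}$, so by Lemma 1 the variable $S$ has density $f$ after step 1. After step 2 its density is $\min(f,f^*)+(f^*-f)_+=f^*$. By the Gumbel-max trick, the pair $(X_t,S)$ has joint density
$$(k,y)\mapsto p_{t,k}\,\nu_{t,k}(y-x_t(k)).$$
Thus $X_t$ has law $p_t$, and $B_t$ has density $\nu_{t,k}$ given $X_t=k$. This proves the induction and validity.

By Lemma 1 and (2),
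$$f^*=\nu[g_{X_{t-1}}e^{c_t-d_t}]=\nu[g_{X_{t-1}}e^{-d_{t-1}}e^{b_t}].$$
So (3) gives $|f-f^*|\le\frac32H^{-3}\nu$, and step 2 redraws with probability at most $H^{-3}$. The event that either run ever redraws has probability at most $2H^{-2}$. The sum in the proposition is bounded by $2aH$, so this event contributes at most $3a$ to its $L^2$ norm.

Outside that event, the sum equals
$$\sum_{s\le t}\varphi(Y_s-Y_s')-\varphi(B_t)+\varphi(B'_t).$$
Each buffer has density at most $3\nu/2$, so the last two terms have $L^2$ norm at most $CN/r$.

For the first term, condition on both policies' randomness and on all noise used before step $s$. The vector $Z_s$ is independent of these. Since $b_s$ has no linear term, (3) bounds the $\ell_1$ norms of the conditional means of $Y_s$ and $Y_s'$ by $H^{-3}/r$. The means therefore contribute at most $2/r$ in total. After subtracting them, we have martingale differences with conditional variances $V_s$. ∎

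## Appendix C. Proof of Lemma 2

Let $\mathrm{He}_\alpha$ be the probabilists' Hermite polynomials, so that
$$\mathbb E\big[\mathrm{He}_\alpha(Z)e^{\zeta\cdot Z}\big]=\zeta^\alpha e^{|\zeta|^2/2}.$$
In one variable, $\mathrm{He}_l(z)=\mathbb E(z+\mathrm iZ_1)^l$, so $|\mathrm{He}_l(z)|\le(|z|+\sqrt l)^l$. Also $\mathrm{He}_l'=l\,\mathrm{He}_{l-1}$. For $|\alpha|\le m$, it follows that $\mathrm{He}_\alpha$ and its first partial derivatives are bounded by $R^{|\alpha|}$ on the cube $[-\sqrt m,\sqrt m]^n$, and that $\|\mathrm{He}_\alpha(Z)\|_{L^4}\le R^{|\alpha|}$.

Define
$$\Pi_A=\sum_{|\alpha|\le m}(e^A)_\alpha\mathrm{He}_\alpha,$$
and let $\psi_A(z)$ be the value of $\Pi_A$ at the point of the cube nearest to $z$. We have $\|e^A-1\|_R\le1/(4n)$ and $\|e^A-e^{A'}\|_R\le2\|A-A'\|_R$. Hence $\psi_A$ takes values in $[3/4,5/4]$, is $1/(4n)$-Lipschitz in each coordinate, and satisfies
$$\sup|\psi_A-\psi_{A'}|\le2\|A-A'\|_R.$$

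Consider the law with density $\bar\psi_A=\psi_A/\mathbb E\psi_A(Z)$ relative to the standard Gaussian. Define $y=T_A(z)$ recursively: $y_i$ is the quantile, at level $\mathbb P(Z_1\le z_i)$, of the conditional law of coordinate $i$ given $y_1,\dots,y_{i-1}$. Then $T_A(Z)$ has this law, and $T_0$ is the identity.

**Moments.** The functions $\psi_A$ and $\Pi_A$ agree on the cube, whose complement has probability at most $2ne^{-m/2}$. Both have bounded $L^4$ norm, and $\mathbb E\Pi_A(Z)=1$. By Hölder's inequality,
$$\|\bar\psi_A(Z)-\Pi_A(Z)\|_{L^2}\le Cn\,e^{-m/8}.$$
Jensen's inequality gives $\mathbb Ee^{2|Z|_1/n}\le C$. By Cauchy–Schwarz, replacing $\bar\psi_A$ by $\Pi_A$ therefore changes the moment generating series by at most $Cne^{-m/8}$ in the $1/n$-norm. The series for $\Pi_A$ is $e^{|\zeta|^2/2}$ times the truncation of $e^A$ at degree $m$. The omitted terms have norm at most $CR^{-m}\le C4^{-m}$. This proves the first bound.

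**Stability.** Let $\rho,\rho'\ge1/2$ be continuous probability densities relative to the one-dimensional standard Gaussian, whose density we denote by $\phi$. Interpolate linearly between them. A quantile located at $y$ moves at speed at most
$$\frac{2}{\phi(y)}\Big|\int_{-\infty}^y(\rho-\rho')\phi\Big|\le2\sup|\rho-\rho'|\,\frac{\mathbb P(Z_1>|y|)}{\phi(y)}\le3\sup|\rho-\rho'|.$$
Here we used that $\int(\rho-\rho')\phi=0$, so the integral can be taken over the smaller tail.

The conditional densities that define $T_A$ are ratios of Gaussian averages of $\psi_A$, and they lie in $[1/2,2]$. For $y=T_A(z)$ and $y'=T_{A'}(z)$, the bounds on $\psi_A$ give
$$|y_i-y'_i|\le C\|A-A'\|_R+\frac Cn\sum_{j<i}|y_j-y'_j|.$$
By induction, $|y_i-y_i'|\le C(1+C/n)^n\|A-A'\|_R$, which proves the second bound. ∎

## Appendix D. Proof of Theorem 2

Constants in this appendix depend on $P$ and $h$.

**The charge.** The eigenvalue 1 of $P$ is simple, so $\Lambda$ and $g_k$ can be chosen analytic near zero and real for real $\theta$. Fix $r_0>0$ such that $\Lambda$, $g_k$ and $1/g_k$ have finite $r_0$-norm. Differentiating the eigenvalue equation gives $\Lambda'(0)=\mu$ and $g_k'(0)=\Phi_k$, up to an additive constant that does not affect $\alpha_t$.

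Under the behavior policy, $\mathbb E[e^{\theta G'_t}g_{X'_t}(\theta)]=e^{t\Lambda(\theta)}g_{X_0}(\theta)$. Differentiating its logarithm twice gives $\operatorname{Var}(G'_t+\Phi_{X'_t})=t\Lambda''(0)+O(1)$. Thus $\Lambda''(0)>0$ by hypothesis.

With $j=X_{t-1}$, equation (2) reads
$$c_t=\Lambda-(\mu+\alpha_t)\theta+\log\Big(1+\frac{\sum_k(p_{t,k}-P(j,k))e^{\theta h_k}g_k}{e^\Lambda g_j}\Big).$$
The logarithm has linear coefficient $\alpha_t$, so $c_t$ has no terms of degree below two. For small $\varepsilon_0$, we also have
$$\|c_t-(\Lambda-\mu\theta)\|_{r_0}\le C\varepsilon_t.\tag{7}$$
Decreasing $\varepsilon_0$ if necessary, every block has $cL\le v_I\le CL$.

**Requirements (3).** Take $m=\lceil C\log H\rceil$ and $R=4\sqrt m$. Then take $L=\lceil C_1R^6\rceil$ with $C_1$ large, and $r=c_1/\sqrt L$ with $c_1$ small. A block's charge has $r_0$-norm at most $CL$, so
$$\|A_I\|_R\le CL(R/\sqrt L)^3\le1/8.$$
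Since $r\sqrt{v_I}\le1$, Lemma 2 with $n=1$ gives the second requirement. The debt consists of fewer than $L$ charges, so $\|d_t\|_r\le CLr^2$. Together with $\|g_k-1\|_r\le Cr$, this gives the first. The induction in Proposition 4 proves validity until any switch to plain Gumbel-max, and validity afterwards is immediate.

**Part (a).** Compare a block of the target run with the same block of the behavior run, and put $E_I=\sum_{t\in I}\varepsilon_t$. By (7), their charges differ by at most $CE_I$ in the $r_0$-norm. Therefore $|\sqrt{v_I}-\sqrt{v_I'}|\le CE_I/\sqrt L$.

The degree-$l$ coefficient of $A_I$ is that of the block's charge times $v_I^{-l/2}$. Bounding the change in each factor gives
$$\|A_I-A'_I\|_R\le CE_I\sum_{l\ge3}l\,(CR/\sqrt L)^l\le CE_I/L.$$
By (4) and Lemma 2, the two repayments differ by at most $CE_I/\sqrt L$ in $L^2$ over $Z_t$. At the end of the block we therefore have
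$$V_t\le CE_I^2/L\le C\sum_{s\in I}\varepsilon_s^2,$$
and $V_t=0$ at other times. The summed increments of the two runs differ by $G_H-G'_H-\sum_t\alpha_t$, and $r^{-2}\le C\log^3H$. Proposition 4 gives (a).

**Part (b).** Choose $n_0$ such that any two rows of $P^{n_0}$ are within total variation $1/4$. If $\varepsilon_0\le1/(8n_0)$, every product of $n_0$ consecutive matrices $P_t$ contracts total variation by a factor of at least two. Now $\alpha_t$ is a function of $X_{t-1}$ bounded by $C\bar\varepsilon_t$, so
$$|\operatorname{Cov}(\alpha_s,\alpha_t)|\le C\bar\varepsilon_s\bar\varepsilon_t\,2^{-|t-s|/n_0}.$$
Hence $\operatorname{Var}(\sum_t\alpha_t)\le C\sum_t\bar\varepsilon_t^{\,2}$, and (b) follows from (a). ∎

## Appendix E. Proof of Theorem 1

**Proof of Lemma 3.** Let $\xi_0,\xi_1,\dots$ be independent samples from $p$. For $y\in\mathbb R^K$, the $i$-th central moment of $y_{\xi_0}$ is
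$$\mu_i=\mathbb E\prod_{j=1}^i(y_{\xi_0}-y_{\xi_j}).$$
The degree-$l$ part of $\log(1+\sum_{i\ge2}\mu_i/i!)$ is a sum over the compositions $l=i_1+\dots+i_b$ with all parts at least two. There are at most $2^l$ compositions. Each contributes $\mu_{i_1}\cdots\mu_{i_b}$ with a coefficient of modulus at most one.

Using separate samples for each factor requires $l+b\le2l$ samples. The degree-$l$ part can thus be written as $\mathbb E\,U_l(y_{\xi_1},\dots,y_{\xi_{2l}})$, where $U_l$ does not depend on $p$. It is a sum of at most $2^l$ products of $l$ differences of its arguments, with coefficients of modulus at most one.

*Untuned case.* Take $y=\theta$. Let $E$ be the set of pairs $k<k'$, with $a_e=\mathbf 1_k-\mathbf 1_{k'}$ and $w_e=p_kp_{k'}$. Then $\sum_ew_e\theta_e^2=\operatorname{Var}(\theta_{\xi_0})$. Let $\mathcal X_l=[K]^{2l}$ and $w_x=\prod_ip_{x_i}$. Obtain $Q_x$ from $U_l(\theta_{x_1},\dots,\theta_{x_{2l}})$ by writing each difference as $0$ or $\pm\theta_e$. Then $\sum_{x\in\mathcal X_l}\|Q_x\|_1\le(2K^2)^l$. If $\theta_e$ occurs in $Q_x$, both labels of $e$ occur in $x$, so $w_x\le w_e$.

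*Tuned case.* Take $y=\theta h$. Let $E$ have one element, with $a_e=1$ and $w_e=\operatorname{Var}(h_{\xi_0})=\frac12\mathbb E(h_{\xi_0}-h_{\xi_1})^2$. Let $\mathcal X_l$ have two elements, with
$$Q_\pm=\pm2^{l+1}\theta^l,\qquad w_\pm=2^{-l-1}\,\mathbb E\big[U_l(h_{\xi_1},\dots,h_{\xi_{2l}})\big]_\pm,$$
where $[\cdot]_\pm$ denotes the positive and negative parts. Every difference of rewards has modulus at most one. Applying Cauchy–Schwarz to two factors of each product gives $\mathbb E|U_l|\le2^{l+1}w_e$, so $w_\pm\le w_e$. Also $2^{l+2}\le4^l$.

In both cases, every weight is the expectation of a $[0,1]$-valued function of $i$ samples, where $i=2$ or $i=2l$. Its square root therefore changes by at most $|\sqrt p^{\,\otimes i}-\sqrt q^{\,\otimes i}|_2\le i\,\mathrm{Hel}(p,q)$. ∎

We now prove the theorem.

**Step 1: the repayments are well defined.** Fix an interval $I$ of level $j\ge1$. Each capped total satisfies $\max(F(I_1),F(I_2))\le F(I)\le F(I_1)+F(I_2)$. Therefore
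$$\frac\beta JF_e(I)\le v_e\le2\beta L,\qquad0\le u_x\le L.\tag{8}$$
If $u_x>0$, then $\sum_{t\in I}w_x(p_t)>L$. By property 3, each variable $\theta_e$ occurring in $Q_x$ then has $F_e(I)=L$. So $v_e\ge\sigma^2$ and $s_e=\sqrt{v_e}$ for these variables. Consequently, the substitution $\zeta_e=\sqrt{v_e}\,\theta_e$ turns $|\zeta|^2/2+A_I(\zeta)$ into $b_I$.

Put $\rho=\Gamma R/\sigma$. The definition of $L$ gives $L\rho^3=1/(16\Gamma J)$, and in particular $\rho\le1/2$. By property 2,
$$\|A_I\|_R\le L\sum_{l\ge3}\rho^l\le\frac1{8\Gamma}.$$
So Lemma 2 applies with $n=|E|$.

**Step 2: requirements (3) hold.** The charge $c_t$, less the immediate repayment in (5), equals $d_{\{t\}}$. By telescoping, $d_t$ is the sum of $d_I$ over the maximal dyadic intervals contained in $[t]$. There are at most $J+1$ of them. Since $\|\theta_e\|_r\le2r$,
$$\|d_I\|_r\le L\Big(2\Gamma r^2+\sum_{l\ge3}(2\Gamma r)^l\Big)\le CL\Gamma^2r^2.$$
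If the constant in $r$ is small enough, then $\|d_t\|_r\le\eta/16$, and so
$$\|e^{-d_t}-1\|_r\le\eta/8.\tag{9}$$
This gives the first requirement. For the same reason, the norms of the at most $J+1$ summands of $b_t$ add up to at most one.

We also have $\|\sqrt{v_e}\,\theta_e\|_r\le2r\sqrt{2L}\le1/\Gamma$. Lemma 2 and Step 1 then give
$$\|m_{Y_I}-e^{b_I}\|_r\le C\Gamma e^{-m/8}.$$
The immediate repayment is Gaussian and has exactly its intended generating function. The summands of $Y_t$ are independent, so multiplying their generating functions yields
$$\|m_{Y_t}-e^{b_t}\|_r\le CJ\Gamma e^{-m/8}\le H^{-3}.$$
Proposition 4 now shows that the mechanism is valid.

**Step 3: the repayments are Lipschitz.** Fix any two sequences of inputs, and put $\Delta_I^2=\sum_{t\in I}\mathrm{Hel}^2(p_t,q_t)$. By property 4 and the triangle inequality in $\ell_2$,
$$\big|\sqrt{F_e(I)}-\sqrt{F'_e(I)}\big|\le2\Delta_I,\qquad\big|\sqrt{F_x(I)}-\sqrt{F'_x(I)}\big|\le2l\Delta_I\quad(x\in\mathcal X_l).$$
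The same bounds hold for the halves of $I$. Each of $u_x$ and $v_e$ combines three capped totals, so
$$|u_x-u'_x|\le12\,l\sqrt L\,\Delta_I,\qquad|v_e-v'_e|\le6\beta\Delta_I\big(\sqrt{F_e(I)}+\sqrt{F'_e(I)}\big).$$
The lower bound in (8) then gives
$$|s_e-s_e'|\le\big|\sqrt{v_e}-\sqrt{v_e'}\big|\le6\sqrt{\beta J}\,\Delta_I.$$
Since $s_e,s'_e\ge\sigma$, a product of $l$ factors $1/s_e$ changes by at most $6l\sigma^{-l}J\Delta_I/\sqrt L$. Hence
$$\|A_I-A'_I\|_R\le(12+6J)\sqrt L\,\Delta_I\sum_{l\ge3}l\rho^l\le\frac{C\Delta_I}{\sqrt L},$$
where we used $JL\rho^3\le1$.

Lemma 2 bounds each coordinate of $T_{A_I}(Z_I)$ by $C$ in $L^2$, and bounds its change by $C\Delta_I/\sqrt L$. Summing over $e$ and using $v_e'\le2\beta L$, we obtain
$$\|\varphi(Y_I-Y_I')\|_{L^2}\le C\Gamma\sqrt{\beta J}\,\Delta_I.$$
Each time lies in at most $J$ intervals of positive level. If the constant in $\beta$ is small enough, then
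$$\sum_{I\subseteq[t]}\operatorname{Var}\varphi(Y_I-Y'_I)\le C\Gamma^2\beta J^2\sum_{s\le t}\mathrm{Hel}^2(p_s,q_s)\le\frac12\sum_{s\le t}\mathrm{Hel}^2(p_s,q_s).$$

For the immediate repayments at inputs $p,q$, the difference under $\varphi$ has standard deviation at most
$$\Big|\big(\sqrt{p_k}\,(h_k-\langle p,h\rangle)-\sqrt{q_k}\,(h_k-\langle q,h\rangle)\big)_k\Big|_2\le\mathrm{Hel}(p,q)+\mathrm{TV}(p,q)\le2\,\mathrm{Hel}(p,q).$$
The variances of independent summands add. So every two input sequences, including adaptively chosen ones, satisfy
$$\sum_{s\le t}V_s\le\frac92\sum_{s\le t}\mathrm{Hel}^2(p_s,q_s).$$

**Step 4: conclusion.** Apply Proposition 4 with $a=1$, and square using $(y+z)^2\le\frac{10}9y^2+10z^2$. Since $N\le\Gamma$, the parameters satisfy $N/r\le\eta^{-1}(\Gamma\log H)^C$. This proves (a), with $\Gamma=2K^2$ in the untuned case and $\Gamma=4$ in the tuned case.

For (b), all the $\nu_{t,k}$ equal one density, which by (9) lies between $(1-\eta/8)\nu$ and $(1+\eta/8)\nu$. The function $\log\nu$ is $r$-Lipschitz in $\ell_1$, and $|x_t(k)-x_t(k')|_1\le2$. So the logit perturbations in step 3 differ from one another by at most
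$$2r+\log\frac{1+\eta/8}{1-\eta/8}\le\eta.$$
They are independent of $\gamma_t$. By (1), the perturbed and unperturbed draws both equal $k$ with probability at least $e^{-\eta}p_{t,k}$. Summing over $k$ gives agreement with probability at least $e^{-\eta}\ge1-\eta$. ∎
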